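\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof}\hspace*{1em}}{\hfill\rule{7pt}{7pt}\vspace{0.125in}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Worst-Case Limits of Sparse Error Correction from Nonlinear Measurements under the Xu--Wang--Cai--Tang Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
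\maketitle

\begin{abstract}
In this paper, we determine how far the convergence theorem of Xu, Wang, Cai and Tang for iterative $\ell_1$ error correction can be improved. The theorem assumes that every Jacobian of the measurement map is balanced, with a constant $C>1$, on the support of the bad data, and that a nonlinearity index $\beta$, measured in the induced $\ell_1$ norm, is below $1$. We show that, for every $C$, the value $1$ is a worst-case threshold for all efficient algorithms. For every $\beta>1$, approximating an $m$-dimensional state requires $2^{\Omega(m)}$ evaluations of the map and its Jacobian, even without noise. If the map is given as a program, the task cannot be done in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. The state is nevertheless identifiable for $\beta<2$, and it need not be for $\beta>2$. For $\beta<1$, we find the exact amplification of $\ell_1$-bounded noise achievable with subexponentially many evaluations; it contains the factor $1/(1-\beta)$ of the original bound. When balancedness is required on all supports of a small linear size, we prove the exponential bound for $\beta>(C+1)/(C-1)$.
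\end{abstract}

\section{Introduction}
In this paper, motivated by bad data detection in power networks, we ask how much nonlinearity an efficient error correction algorithm can tolerate. A state $\x^*\in\R^m$ is observed through
\begin{equation}\label{eq:model}
\y=h(\x^*)+\e+\bv ,
\end{equation}
where $h:\R^m\to\R^n$ is the measurement map, $\bv$ is a small noise vector, and the bad data $\e$ take arbitrary values on an unknown set $K$ of measurements. For linear $h$, minimizing the $\ell_1$ norm of the residual is a linear program, and its error correction properties are well understood \cite{CT,CR}. For nonlinear $h$ this problem is not convex. The usual remedy is to linearize $h$ at the current estimate, solve the linear problem, and repeat \cite{KV}.

Xu, Wang, Cai and Tang \cite[Theorem 5.4 and Corollary 5.5]{XWCT} gave a global guarantee for this iteration. They assume that each Jacobian $H^{local}$ has full rank and is \emph{balanced} on $K$, meaning that $C\|\z_K\|_1\le\|\z_{\overline K}\|_1$ for all $\z$ in its range, with $C>1$. They also assume that
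\begin{equation}\label{eq:xwct}
\frac{2(C+1)}{C-1}\cdot\frac{\sigma^1_{max}(H^{true}-H^{local})}{\sigma^1_{min}(H^{local})}\le\beta
\end{equation}
for all states $\x_1,\x_2$. Here $H^{local}$ is the Jacobian at $\x_1$, the matrix $H^{true}$ satisfies $h(\x_2)-h(\x_1)=H^{true}(\x_2-\x_1)$, and $\sigma^1_{max}(A)$, $\sigma^1_{min}(A)$ are the extreme values of $\|A\w\|_1$ over $\|\w\|_1=1$. If $\beta<1$, their iteration recovers $\x^*$ from any starting point, up to an error proportional to the noise level divided by $1-\beta$.

The restriction $\beta<1$ looks like a weakness of one particular method. Indeed, the global minimizer of $\|\y-h(\x)\|_1$ is a stable estimate for all $\beta<2$, and nothing happens to its error bound at $\beta=1$. One may therefore hope to do better with damping, restarts, higher derivatives or a convex relaxation.

We prove that, in the worst case over the maps satisfying these hypotheses, no efficient method does better. For every $C>1$ and $\beta>1$, we construct noiseless instances with $n=O(m)$ on which any randomized algorithm needs $2^{\Omega(m)}$ evaluations of $h$ and its Jacobian to reach a fixed relative error below $1$. Handing the algorithm a program for $h$ does not make the problem solvable in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$. When $\beta$ is close to $1$, the same maps are easy to invert from clean data, so the difficulty is caused by the bad data. For $\beta<1$ and noise measured in $\ell_1$, we show that the error bound of each iterate of linearized $\ell_1$-minimization is optimal, constant included, among algorithms making subexponentially many evaluations. We also show that identifiability can fail for every $\beta>2$. The problem is thus easy for $\beta<1$, identifiable but hard for $1<\beta<2$, and impossible for $\beta>2$.

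As in the theorem of \cite{XWCT}, these lower bounds assume balancedness on the actual support of the bad data. Under the stronger requirement that all supports of a given size be balanced, our results are partial. We obtain $\Omega(m)$ evaluations for every $\beta>1$ with a single bad measurement, and $2^{\Omega(m)}$ evaluations for $\beta>(C+1)/(C-1)$. Our maps are built for the purpose, and we make no claim about the power flow equations themselves.

The convergence theory of Gauss--Newton and prox-linear methods \cite{BF,DR,CCD} gives fast local rates, and recovery for several random measurement models. Sufficient conditions for compressive sensing from nonlinear observations appear in \cite{Bl,CM}. Compared with these works, we bound the performance of all algorithms. Exponential oracle lower bounds are classical for nonconvex minimization \cite{NY} and for fixed points of Lipschitz maps that are not contractions \cite{HPV}. Recently \cite{SZZ} obtained a curse of dimensionality for locating a promised stationary point of a uniformly nondegenerate function, by hiding it behind a reference quadratic. We use the same standard principle of hiding a perturbation where queries are unlikely to land. The new difficulty is to lose no constant factor in (\ref{eq:xwct}), at any point of the state space. To our knowledge, no lower bound for general algorithms was previously known under (\ref{eq:xwct}). Our passage from oracles to programs follows the method of Dobzinski and Vondr\'ak \cite{DV}.

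Section \ref{sec:upper} fixes the model and records the upper bounds. Section \ref{sec:hide} constructs the hidden perturbation. Section \ref{sec:lower} proves the lower bounds and compares them with the upper bounds. Section \ref{sec:uniform} treats balancedness on all supports.

\section{Error Bounds for Iterative and Direct $\ell_1$-Minimization}\label{sec:upper}
In this section, we define the class of instances and give the two guarantees against which the lower bounds will be measured. We write $J(\x)$ for the Jacobian of $h$, $\|A\|_1$ for the induced $\ell_1$ norm of a matrix (its largest absolute column sum), $[q]$ for $\{1,\dots,q\}$, and
\[
\kappa=\frac{C-1}{C+1},\qquad\text{so that}\qquad \frac{1-\kappa}{2}=\frac1{C+1}.
\]

\begin{definition}[Admissible Instance]
An instance of (\ref{eq:model}), with $\e$ vanishing outside $K$, is \emph{$(C,\beta)$-admissible} if $h$ is continuously differentiable and, for all $\x,\x',\w\in\R^m$,
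\begin{align}
C\|(J(\x)\w)_K\|_1&\le\|(J(\x)\w)_{\overline K}\|_1,\tag{A1}\\
\|J(\x)\w\|_1&\ge\|\w\|_1,\tag{A2}\\
\|J(\x)-J(\x')\|_1&\le\beta\kappa/2.\tag{A3}
\end{align}
\end{definition}

Condition (A2) fixes the scale so that $\sigma^1_{min}\ge1$. Taking $H^{true}$ to be the average of $J$ over the segment from $\x_1$ to $\x_2$, we see that an admissible instance satisfies (\ref{eq:xwct}). Hence lower bounds for admissible instances are lower bounds under the hypotheses of \cite{XWCT}. The same average gives
\begin{equation}\label{eq:taylor}
\|h(\x')-h(\x)-J(\x)(\x'-\x)\|_1\le\tfrac{\beta\kappa}{2}\|\x'-\x\|_1 .
\end{equation}

The iteration of \cite{KV}, started at $\x^0=0$, is
\begin{equation}\label{eq:iter}
\x^{t+1}\in\arg\min_{\x}\ \|\y-h(\x^t)-J(\x^t)(\x-\x^t)\|_1 .
\end{equation}
Part (a) of the next theorem is proved as in \cite{XWCT}. Omitting the auxiliary noise variable used there saves a factor $2$.

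\begin{theorem}\label{thm:upper}
Consider a $(C,\beta)$-admissible instance.

(a) If $\beta<1$, the iterates (\ref{eq:iter}) satisfy
\[
\|\x^t-\x^*\|_1\le\frac{2(1-\beta^t)}{\kappa(1-\beta)}\|\bv\|_1+\beta^t\|\x^*\|_1 .
\]

(b) If $\beta<2$, then $\|\y-h(\x)\|_1$ attains its minimum, and every minimizer $\hat\x$ satisfies
\[
\|\hat\x-\x^*\|_1\le\frac{2}{\kappa(1-\beta/2)}\|\bv\|_1 .
\]
\end{theorem}

\begin{proof}
Let $\z=J(\x)\w$ and $\br\in\R^n$. On $K$ we use $|e_i+r_i+z_i|\ge|e_i+r_i|-|z_i|$, and off $K$ we use $|r_i+z_i|\ge|z_i|-|r_i|$. By (A1) and (A2), $\|\z_{\overline K}\|_1-\|\z_K\|_1\ge\kappa\|\w\|_1$. Summing,
\begin{equation}\label{eq:basic}
\|\e+\br+J(\x)\w\|_1\ge\|\e+\br\|_1+\kappa\|\w\|_1-2\|\br\|_1 .
\end{equation}

(a) The residual in (\ref{eq:iter}) at $\x=\x^*$ is $\e+\br$, where $\|\br\|_1\le\|\bv\|_1+\frac{\beta\kappa}2\|\x^t-\x^*\|_1$ by (\ref{eq:taylor}). The residual at $\x^{t+1}$ is $\e+\br+J(\x^t)(\x^*-\x^{t+1})$, and its norm is no larger. So (\ref{eq:basic}) gives
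\[
\|\x^{t+1}-\x^*\|_1\le\tfrac2\kappa\|\bv\|_1+\beta\|\x^t-\x^*\|_1 ,
\]
and the claim follows by induction.

(b) Linearizing at $\x^*$ and using (\ref{eq:taylor}) and (\ref{eq:basic}) with $\br=\bv$, we get
\[
\|\y-h(\x)\|_1\ge\|\y-h(\x^*)\|_1+\kappa(1-\beta/2)\|\x-\x^*\|_1-2\|\bv\|_1 .
\]
Both assertions follow.
\end{proof}

\section{Hiding a State from the Jacobian}\label{sec:hide}
In this section, we construct exponentially many maps $F_u$ and states $\x^u$ such that $F_u(\x^u)$ does not depend on $u$, while near any given point almost all the $F_u$ coincide with one linear map.

The construction has three ingredients. A Hadamard simplex supplies states of norm almost $1$ whose images all lie at distance $1/2$ from one vector; this accounts for the factor $2$ in (\ref{eq:xwct}). Folding the measurements back and forth then absorbs that distance. A fold only changes the sign of a row of the Jacobian, so it does not reduce $\sigma^1_{min}$; this is in the spirit of Nash's corrugations \cite{Na}. Finally, gates keep the folds switched off unless the query is correlated with the hidden state.

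Throughout, $L\ge32$ is a power of two that controls the accuracy, and
\[
\theta=2^{-L},\qquad \Lambda=4L^4,\qquad q_0=3\Lambda/\theta .
\]
We let $q\ge q_0$ be a power of two and put $d=q-1$.

\subsection{A Hadamard Simplex}
Let $S$ be the $q\times d$ matrix obtained from the Sylvester--Hadamard matrix by deleting its all-ones column, and let $\s_1,\dots,\s_q\in\{\pm1\}^d$ be its rows. Then $S^TS=qI$, the rows sum to zero, and $\langle\s_i,\s_j\rangle=-1$ for $i\ne j$. This simplex is the extremal example for Jung's constant in $\ell_1$ \cite{Do}.

\begin{lemma}\label{lem:had}
Every $\w\in\R^d$ satisfies $\|S\w\|_1\ge2\|\w\|_1$ and $\|S\w\|_1\ge\sqrt q\,\|\w\|_2$.
\end{lemma}

\begin{proof}
The entries of $S\w$ sum to zero. So $S\w$ is a nonnegative combination of differences of two standard basis vectors, with total weight $\|S\w\|_1/2$. The matrix $S^T/q$ maps $S\w$ to $\w$. It maps each such difference to a vector $(\s_i-\s_j)/q$, whose $\ell_1$ norm is $1$ because distinct rows differ in $q/2$ places. This proves the first inequality. The second follows from $\|S\w\|_1\ge\|S\w\|_2$.
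\end{proof}

We next replace each linear form $\langle\s_j,\cdot\rangle$ by a trimmed version that is rarely positive. The symbol $\odot$ denotes the entrywise product.

\begin{lemma}\label{lem:phi}
There are continuously differentiable functions $\phi_1,\dots,\phi_q:\R^d\to\R$ such that:

(a) $\nabla\phi_j(\z)=\s_j\odot(\one-\p)$ for some $\p\in[0,1]^d$, depending on $j$ and $\z$, with $\|\p\|_2\le\sqrt q/L$;

(b) $\phi_j(\s_j/q)\ge1-\frac1{2L}$;

(c) for each $\z\in\R^d$, at most $\Lambda$ indices $j$ have $\phi_j(\z)>0$.
\end{lemma}

\begin{proof}
Let $T=q/L^2$, which is an integer, and let $\mathcal P=\{\p\in[0,1]^d:\sum_ip_i\le T\}$. Note that $\|\p\|_2^2\le T$ on $\mathcal P$. Define
\begin{equation}\label{eq:phi}
\phi_j(\z)=\min_{\p\in\mathcal P}\Big\{\langle\s_j\odot(\one-\p),\z\rangle+\frac{\|\p\|_2^2-T}{2q}\Big\}.
\end{equation}
The minimizer is the Euclidean projection of $q\,\s_j\odot\z$ onto $\mathcal P$. It is unique and continuous in $\z$, so Danskin's theorem gives continuous differentiability and (a). For (b),
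\[
\phi_j(\s_j/q)\ge\frac{d-T}{q}-\frac{T}{2q}\ge1-\frac{5}{2L^2}\ge1-\frac1{2L}.
\]

For (c), let $I$ index the $T$ largest entries of $\z$ in absolute value, and let $\xi=\min_{i\in I}|z_i|$. Choosing $\p=\one_I$ in (\ref{eq:phi}) gives $\phi_j(\z)\le\sum_{i\notin I}s_{ji}z_i$, which settles the case $\xi=0$. If $\xi>0$, choose instead the indicator of $\{i\in I:s_{ji}z_i>0\}$. The last term of (\ref{eq:phi}) is nonpositive, so
\[
\phi_j(\z)\le\sum_{i\notin I}s_{ji}z_i+\sum_{i\in I}\min(s_{ji}z_i,0)\le\langle\s_j,\z'\rangle-\frac{\xi T}2,
\]
where $z_i'=z_i$ off $I$ and $z_i'=\frac\xi2\operatorname{sign}(z_i)$ on $I$. Every entry of $\z'$ is at most $\xi$ in absolute value, so $\sum_j\langle\s_j,\z'\rangle^2=q\|\z'\|_2^2\le q^2\xi^2$. Hence at most $4q^2/T^2=\Lambda$ indices satisfy $\langle\s_j,\z'\rangle>\xi T/2$.
\end{proof}

\subsection{Staggered Folds}
Let $\Omega$ be the family of $L$-element subsets of $[2L-2]$, and let $\E_\omega$ denote the average over $\omega\in\Omega$. Put
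\[
R=L|\Omega|,\qquad \zeta=\frac{L}{2L-2}\le\frac12+\frac1L .
\]
The folds will be the functions $t-W_{\ell\omega}(t)$ given by the next lemma. They vanish at $0$ and at $1$, and at each point most of them have slope $\pm1$.

\begin{lemma}\label{lem:fold}
There are continuous functions $B_{\ell\omega}:\R\to[0,1]$, for $\ell\in[L]$ and $\omega\in\Omega$, such that, with $W_{\ell\omega}(t)=2\int_{-\infty}^tB_{\ell\omega}$:

(a) $W_{\ell\omega}(t)=0$ for $t\le0$, $W_{\ell\omega}(t)=1$ for $t\ge1-\frac1{2L}$, and $W_{\ell\omega}\le W_{1\omega}$;

(b) for each $t$, all but at most one $\ell$ have $B_{\ell\omega}(t)\in\{0,1\}$ for every $\omega$;

(c) $\E_\omega|cB_{\ell\omega}(t)-c'B_{\ell\omega}(t')|\le\zeta$ for all $\ell,t,t'$ and all $c,c'\in[0,1]$.
\end{lemma}

\begin{proof}
Let $E_\omega=\bigcup_{i\in\omega}[\frac{i-1}{2L},\frac i{2L})$. This is a subset of $[0,1-\frac1L]$ of length $\frac12$. With $\tau=1/(2L^2)$, let $B_{\ell\omega}(t)$ be the fraction of the window $[t-\ell\tau,\,t-(\ell-1)\tau]$ covered by $E_\omega$. Then $B_{\ell\omega}$ is supported in $[0,1-\frac1{2L}]$, has integral $\frac12$, and is a translate of $B_{1\omega}$ to the right. This gives (a).

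The $L$ windows tile $[t-\frac1{2L},t]$. So at most one of them has a multiple of $\frac1{2L}$ in its interior, which gives (b).

By convexity, it suffices to prove (c) for $c,c'\in\{0,1\}$ and with the indicator of $E_\omega$ in place of $B_{\ell\omega}$. A given point lies in $E_\omega$ with probability $0$ or $\zeta$. Of two distinct elements of $[2L-2]$, exactly one lies in $\omega$ with probability $\zeta\cdot\frac{2L-4}{2L-3}<\zeta$.
\end{proof}

\subsection{The Folded Map}
Let $k\ge1$ and $m=kd$, and split a state into blocks $\x=(\x_1,\dots,\x_k)$ with $\x_b\in\R^d$. Let $D$ be the block diagonal matrix with $k$ blocks $S/2$, its rows indexed by $(b,j)\in[k]\times[q]$. For $u\in[q]^k$, put
\[
\x^u=(\s_{u_1},\dots,\s_{u_k})/q,\qquad K_u=\{(b,u_b):b\in[k]\}.
\]
Then $\|\x^u\|_1<k$. By Lemma \ref{lem:had} and the properties of $S$,
\begin{equation}\label{eq:D}
\|D\w\|_1\ge\|\w\|_1,\qquad \|(D\w)_{K_u}\|_1\le\tfrac12\|\w\|_1,\qquad D\x^u=\tfrac12\one_{K_u}-\tfrac1{2q}\one .
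\end{equation}

Let $\chi(t)$ equal $0$ for $t\le1$, $3(t-1)^2-2(t-1)^3$ for $1\le t\le2$, and $1$ for $t\ge2$. It is continuously differentiable, with $0\le\chi'\le\frac32$. For a fixed $u$, write $\psi_b=\phi_{u_b}(\x_b)$, and define the activity and the gates by
\[
a(\x)=\sum_{b=1}^k\E_\omega W_{1\omega}(\psi_b),\qquad g_\ell(\x)=\chi\big(2^\ell a(\x)/k\big),\quad\ell\in[L].
\]
The map $F_u:\R^m\to\R^{kqR}$ has the coordinates
\begin{equation}\label{eq:F}
F_u(\x)_{b,j,\ell,\omega}=\frac1{2R}\Big(\langle\s_j,\x_b\rangle-1_{\{j=u_b\}}\,g_\ell(\x)\,W_{\ell\omega}(\psi_b)\Big).
\end{equation}
It is continuously differentiable. Let $F_0$ be the linear map obtained by dropping the second term. It does not depend on $u$, and $\|F_0\w\|_1=\|D\w\|_1$.

\begin{lemma}\label{lem:F}
For all $u$ and all $\x,\x',\w\in\R^m$:

(a) every gate equals $1$ at $\x^u$, and $F_u(\x^u)=-\frac1{2qR}\one$;

(b) $\|F_u'(\x)-F_u'(\x')\|_1\le\frac12+\frac7L$;

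(c) $\|F_u'(\x)\w\|_1\ge(1-\frac7L)\|\w\|_1$.
\end{lemma}

\begin{proof}
At $\x^u$, Lemmas \ref{lem:phi}(b) and \ref{lem:fold}(a) give $W_{\ell\omega}(\psi_b)=1$ for all $b,\ell,\omega$. So $a=k$ and $g_\ell=1$. Since $\langle\s_j,\x^u_b\rangle=1_{\{j=u_b\}}-1/q$, part (a) follows.

Write $F_u'(\x)=F_0-V(\x)-G(\x)$. The matrices $V$ and $G$ vanish outside the rows $(b,u_b,\ell,\omega)$, and on those rows
\begin{align*}
(V\w)_{b,u_b,\ell,\omega}&=\tfrac1R\,g_\ell\,B_{\ell\omega}(\psi_b)\,\langle\nabla\phi_{u_b}(\x_b),\w_b\rangle,\\
(G\w)_{b,u_b,\ell,\omega}&=\tfrac1{2R}\,W_{\ell\omega}(\psi_b)\,\langle\nabla g_\ell,\w\rangle .
\end{align*}

We first bound $G$. By Lemma \ref{lem:phi}(a), $\|\nabla a\|_\infty\le2$, so
\begin{equation}\label{eq:gate}
\|\nabla g_\ell\|_\infty\le3\cdot2^\ell/k .
\end{equation}
Moreover $\nabla g_\ell=0$ unless $1<2^\ell a/k<2$. This holds for at most one $\ell$, and for that $\ell$ we have $\|\nabla g_\ell\|_\infty\le6/a$. By Lemma \ref{lem:fold}(a), $\sum_{b,\omega}W_{\ell\omega}(\psi_b)\le|\Omega|a$. Therefore
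\begin{equation}\label{eq:G}
\|G(\x)\|_1\le\frac{6|\Omega|}{2R}=\frac3L .
\end{equation}

For (b), consider the column of $V(\x)-V(\x')$ belonging to coordinate $i$ of block $b$. Up to a common sign, its nonzero entries are
\[
\tfrac1R\big(c_\ell B_{\ell\omega}(\psi_b)-c_\ell'B_{\ell\omega}(\psi_b')\big).
\]
Here $c_\ell=g_\ell(\x)(1-p_i)$, with $\p$ from Lemma \ref{lem:phi}(a), and primes refer to $\x'$. The numbers $c_\ell,c_\ell'$ lie in $[0,1]$ and do not depend on $\omega$. By Lemma \ref{lem:fold}(c), the column has $\ell_1$ norm at most $\zeta$. Adding (\ref{eq:G}) at the two points gives (b).

For (c), put $t_b=\langle\s_{u_b},\w_b\rangle$. Let $\z$ have the entry $t_b/R$ on each row $(b,u_b,\ell,\omega)$ with $g_\ell B_{\ell\omega}(\psi_b)=1$, and zeros elsewhere. Then $F_0\w-\z$ is obtained from $F_0\w$ by changing some signs, so
\[
\|F_0\w-\z\|_1=\|D\w\|_1 .
\]
We compare $\z$ with $V\w$. For each $b$, the product $g_\ell B_{\ell\omega}(\psi_b)$ lies in $\{0,1\}$ for all $\omega$, except at two values of $\ell$ at most: one from the gates and one from Lemma \ref{lem:fold}(b). These account for at most a fraction $2/L$ of the $R$ pairs $(\ell,\omega)$. Hence, by Lemmas \ref{lem:phi}(a) and \ref{lem:had},
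\begin{align*}
\|V\w-\z\|_1&\le\sum_b\Big(|\langle\nabla\phi_{u_b}(\x_b)-\s_{u_b},\w_b\rangle|+\tfrac2L|t_b|\Big)\\
&\le\sum_b\Big(\tfrac{\sqrt q}L\|\w_b\|_2+\tfrac2L\|\w_b\|_1\Big)\le\tfrac2L\sum_b\|S\w_b\|_1=\tfrac4L\|D\w\|_1 .
\end{align*}
Together with (\ref{eq:G}) and (\ref{eq:D}), this gives $\|F_u'(\x)\w\|_1\ge(1-\frac7L)\|D\w\|_1\ge(1-\frac7L)\|\w\|_1$.
\end{proof}

We say that $\x$ \emph{exposes} $u$ if $\phi_{u_b}(\x_b)>0$ for at least $\theta k$ blocks $b$.

\begin{lemma}\label{lem:expose}
(a) If $\x$ does not expose $u$, then all the gates vanish in a neighborhood of $\x$, and $\|\x-\x^u\|_1\ge(1-\frac1L)k$.

(b) A fixed $\x\in\R^m$ exposes a uniformly random $u\in[q]^k$ with probability at most $(q_0/q)^{\lceil\theta k\rceil}$.
\end{lemma}

\begin{proof}
(a) A block contributes at most $1$ to $a(\x)$, and contributes nothing if $\psi_b\le0$. So $a<2^{-L}k$ at $\x$, and by continuity near $\x$. All the gates vanish there. Next, each $\phi_j$ is $1$-Lipschitz in the $\ell_1$ norm. By Lemma \ref{lem:phi}(b), a block with $\psi_b\le0$ therefore has $\|\x_b-\x_b^u\|_1\ge1-\frac1{2L}$. There are more than $(1-\theta)k$ such blocks, and $\theta\le\frac1{2L}$.

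(b) The events $\{\phi_{u_b}(\x_b)>0\}$ are independent, and each has probability at most $\Lambda/q$ by Lemma \ref{lem:phi}(c). With $r=\lceil\theta k\rceil$, the probability of exposure is at most $\binom kr(\Lambda/q)^r\le(3k\Lambda/(rq))^r\le(q_0/q)^r$.
\end{proof}

\section{Lower Bounds and Comparisons with the Upper Bounds}\label{sec:lower}
We now turn the folded maps into error correction problems. Subsection \ref{sub:query} treats algorithms that evaluate $h$, Subsection \ref{sub:np} treats algorithms that receive a program for $h$, and Subsection \ref{sub:info} treats unrestricted decoders.

\subsection{Algorithms That Evaluate the Measurement Map}\label{sub:query}
A \emph{query} is a point $\x\in\R^m$, and its answer is $h(\x)$ and $J(\x)$. An algorithm may be adaptive and randomized, and its computation between queries is unrestricted. The proof below is unchanged if the answer is the whole germ of $h$ at $\x$.

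\begin{theorem}[Query Lower Bound]\label{thm:main}
Let $C>1$, $\beta>0$ and $0<\gamma<1$. There are positive constants $\theta,q_0,M$, depending only on $C,\beta,\gamma$, with the following property. For every $k\ge1$ and every power of two $q\ge q_0$, there is a family of $(C,\beta)$-admissible instances with $m=k(q-1)$, $n\le Mm$, $k$ bad measurements, $\|\x^*\|_1<k$, and a common observation $\y$, such that:

(a) $\bv=0$ if $\beta>1$, and $\|\bv\|_1\le\frac12\kappa(1-\beta+\gamma)k$ if $\beta\le1$;

(b) on a uniformly random member of the family, the output $\hat\x$ of any algorithm making at most $Q$ queries satisfies
\[
P\big(\|\hat\x-\x^*\|_1<(1-\gamma)k\big)\le(Q+1)(q_0/q)^{\lceil\theta k\rceil}.
\]
For $\beta\le1$, there is also such a family with (a) replaced by $\sqrt n\|\bv\|_2\le\kappa(1-\beta+\gamma)k$.
\end{theorem}

\begin{proof}
Put $\beta'=\beta\frac{L-7}{L+14}$. Choose $L\ge22/\gamma$ and, if $\beta>1$, so large that $\beta'\ge1$. Let
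\[
\lambda=\frac{\kappa\min(\beta',1)}{1-7/L},\qquad \mu=\kappa\big(1-\min(\beta',1)\big).
\]
The instance indexed by $u\in[q]^k$ has the state $\x^*=\x^u$ and three groups of measurements:
\begin{equation}\label{eq:h}
h_u(\x)=\big((1-\kappa)D\x,\ \lambda F_u(\x),\ \mu D\x\big).
\end{equation}
Thus $n=kq(R+2)\le2(R+2)m$. The set $K$ is the copy of $K_u$ in the first group, and
\[
\e=\big(-\tfrac{1-\kappa}2\one_{K_u},\,0,\,0\big),\qquad \bv=\big(0,\,0,\,-\tfrac\mu2\one_{K_u}\big).
\]
By (\ref{eq:D}) and Lemma \ref{lem:F}(a), the vector $\y=h_u(\x^u)+\e+\bv$ does not depend on $u$.

We check admissibility. By (\ref{eq:D}) and Lemma \ref{lem:F}(c),
\[
\|J(\x)\w\|_1\ge\big(1-\kappa+\lambda(1-\tfrac7L)+\mu\big)\|\w\|_1=\|\w\|_1 ,
\]
which is (A2). By (\ref{eq:D}) again,
\[
\|(J(\x)\w)_K\|_1\le\tfrac{1-\kappa}2\|\w\|_1\le\tfrac1{C+1}\|J(\x)\w\|_1 ,
\]
which is (A1). By Lemma \ref{lem:F}(b),
\[
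\|J(\x)-J(\x')\|_1\le\lambda\Big(\frac12+\frac7L\Big)\le\frac{\kappa\beta'}2\cdot\frac{L+14}{L-7}=\frac{\beta\kappa}2 ,
\]
which is (A3).

For (a), we have $\|\bv\|_1=\mu k/2$. If $\beta>1$ then $\mu=0$. If $\beta\le1$ then $\mu\le\kappa(1-\beta+21/L)$.

For (b), fix the random choices of the algorithm. Run it with the observation $\y$ on the linear map $h_0$ obtained from (\ref{eq:h}) by replacing $F_u$ with $F_0$. This produces at most $Q$ queries and one output, none of which depends on $u$. Suppose that none of these points exposes $u$. By Lemma \ref{lem:expose}(a), $h_u=h_0$ near each query, so the run on $h_u$ is identical. By the same lemma its error is at least $(1-\frac1L)k\ge(1-\gamma)k$. Lemma \ref{lem:expose}(b) and a union bound give (b), after averaging over the random choices.

For the last assertion, replace the third group in (\ref{eq:h}) by $M_1=2L(R+1)$ copies of $\mu\x/M_1$. Let $\bv$ cancel this group at $\x^u$. The group still contributes $\mu\|\w\|_1$ to (A2), so admissibility and (b) hold as before. Now $\bv$ has $M_1m$ entries of magnitude $\mu/(M_1q)$, and $n\le(1+\frac1L)M_1m$. Hence
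\[
\sqrt n\|\bv\|_2\le(1+\tfrac1L)\mu k\le\kappa(1-\beta+22/L)k .
\]
\end{proof}

\textbf{Remarks}: For $q\ge q_0^2$, constant success probability requires $\Omega((m/k)^{\theta k/2})$ queries. Up to the constant in the exponent, this is the number of possible supports of the bad data. The constants $q_0$, $1/\theta$ and $M$ grow exponentially in $L$, so they are large when $\beta$ is just above $1$.

If $1<\beta<1/\kappa$, the maps $h_u$ are easy to invert from clean data. Indeed, when $\e=0$, inequality (\ref{eq:basic}) holds with $1$ in place of $\kappa$. The iteration (\ref{eq:iter}) then converges to any state from its noiseless measurements, at the rate $\beta\kappa<1$.

\subsection{Algorithms That Receive a Program for the Measurement Map}\label{sub:np}
A decoder normally knows its measurement map. We show that the same instances remain hard when $h$ is given by a program which evaluates $h$ and $J$ exactly at rational points, in time bounded by a fixed polynomial in the lengths of the program and of the point. Following \cite{DV}, we let $u$ be a list-decodable encoding of the solution of a formula. We use two published results.
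\begin{itemize}
\item \emph{Valiant and Vazirani} \cite{VV}. Suppose that a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every Boolean formula that has exactly one. Then $\mathrm{NP}=\mathrm{RP}$.
\item \emph{Guruswami and Sudan} \cite{GS}. Given $Z\subseteq\mathbb F_q^2$ and integers $N\ge1$ and $t>\sqrt{N|Z|}$, one can list all polynomials of degree at most $N$ whose graphs contain at least $t$ points of $Z$, in time polynomial in $q$ and $N$.
\end{itemize}

\begin{theorem}[Computational Lower Bound]\label{thm:np}
Fix rational $C,\beta,\gamma$, and either of the families in Theorem \ref{thm:main}. Suppose that a randomized polynomial-time algorithm, given $\y$ and any such program for $h$, achieves $\|\hat\x-\x^*\|_1<(1-\gamma)k$ with probability at least $2/3$ on every member of the family, for all $k$ and $q$. Then $\mathrm{NP}=\mathrm{RP}$.
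\end{theorem}

\begin{proof}
Let $\Phi$ be a formula in $N$ variables with exactly one satisfying assignment. Let $q$ be the least power of two with $q\ge q_0$ and $q>N\Lambda/\theta^2$, so that $q=O(N)$. Take $k=q$, and identify both $[k]$ and $[q]$ with $\mathbb F_q$. Let $f$ be the polynomial of degree less than $N$ whose coefficients are the bits of the satisfying assignment, and put $u_b=f(b)$.

Given $\Phi$ and a rational point $\x$, we can decide in polynomial time whether $\x$ exposes $u$, and find $f$ if it does. To do so, first compute all the values $\phi_j(\x_b)$ and their gradients. The projection of a vector $\z$ onto $\mathcal P$ has the entries $\min(1,\max(0,z_i-t))$, where $t\ge0$ is the least value making their sum at most $T$. It is therefore found exactly by sorting. Next form
\[
Z=\{(b,j):\phi_j(\x_b)>0\}.
\]
By Lemma \ref{lem:phi}(c), $|Z|\le\Lambda q$, so $\theta q>\sqrt{N|Z|}$. The point $\x$ exposes $u$ exactly when the graph of $f$ contains at least $\theta q$ points of $Z$. List all polynomials with this property, and test whether the coefficients of one of them form a satisfying assignment.

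This gives a program for $h_u$ that can be written down from $\Phi$ alone. If $\x$ exposes $u$, the program finds $u$ and evaluates $h_u$ and its Jacobian from their definitions. The functions $W_{\ell\omega}$ and $\chi$ are fixed piecewise polynomials with rational data, so this is exact. Otherwise the program returns the value and the Jacobian of $h_0$, which are correct by Lemma \ref{lem:expose}(a).

The vector $\y$ does not depend on $u$, so we can run the supposed algorithm. With probability at least $2/3$, its output has error less than $(1-\frac1L)k$. By Lemma \ref{lem:expose}(a) that output exposes $u$, and the procedure above extracts the satisfying assignment from it.
\end{proof}

\subsection{Unrestricted Decoders}\label{sub:info}
The folds also show that the range $\beta<2$ in Theorem \ref{thm:upper}(b) cannot be extended by any decoder.

\begin{theorem}[Limit of Identifiability]\label{thm:info}
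Let $C>1$ and $\beta,\gamma>0$. There are two $(C,\beta)$-admissible instances with $m=1$, the same $h$, the same $\y$, and one bad measurement each, whose states are $0$ and $1$. In both, $\bv=0$ if $\beta>2$, and $\|\bv\|_1\le\frac12\kappa(1-\beta/2+\gamma)$ if $\beta\le2$.
\end{theorem}

\begin{proof}
Put $\beta''=\min\big(1,\frac\beta2(1-\frac1L)^2\big)$, $\lambda=\kappa\beta''/(1-\frac1L)$ and $\mu=\kappa(1-\beta'')$. Define
\[
h(x)=\Big(\tfrac{1-\kappa}2x,\ \tfrac{1-\kappa}2x,\ \big(\tfrac\lambda R(x-W_{\ell\omega}(x))\big)_{\ell,\omega},\ \mu x\Big).
\]
By Lemma \ref{lem:fold}(b), $\|h'(x)\|_1\ge1-\kappa+\lambda(1-\frac1L)+\mu=1$. This gives (A2), and also (A1) for both $K=\{1\}$ and $K=\{2\}$. By Lemma \ref{lem:fold}(c),
\[
\|h'(x)-h'(x')\|_1\le2\lambda\zeta=\frac{\lambda}{1-1/L}\le\frac{\beta\kappa}2 .
\]
The folded coordinates vanish at $0$ and at $1$. So $\y=(\frac{1-\kappa}2,0,0,\dots,0,\frac\mu2)$ arises from the state $0$ with $K=\{1\}$, and from the state $1$ with $K=\{2\}$. In both cases $\|\bv\|_1=\mu/2$. For large $L$ this has the stated size.
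\end{proof}

Applying this map to each coordinate gives the corresponding example in any dimension $m$, with $m$ bad measurements.

\subsection{Comparisons with the Upper Bounds}
Consider a guarantee of the form
\begin{equation}\label{eq:guar}
\|\hat\x-\x^*\|_1\le\varpi\|\bv\|_1+\delta\|\x^*\|_1 ,
\end{equation}
required to hold with probability at least $2/3$ on every $(C,\beta)$-admissible instance.

\begin{corollary}\label{cor:sharp}
Let $C>1$, $\beta>0$ and $\varpi,\delta\ge0$ satisfy
\begin{equation}\label{eq:line}
\tfrac\kappa2\max(1-\beta,0)\,\varpi+\delta<1 .
\end{equation}
Then there is $c>0$ such that any algorithm achieving (\ref{eq:guar}) makes at least $2^{cm}$ queries in the worst case, for infinitely many $m$. For rational $C$ and $\beta$, no randomized polynomial-time algorithm achieves (\ref{eq:guar}) from a program for $h$, unless $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

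\begin{proof}
For small rational $\gamma$, (\ref{eq:line}) makes the right side of (\ref{eq:guar}) less than $(1-\gamma)k$ on the instances of Theorem \ref{thm:main}. Fix a power of two $q\ge2q_0$ and let $k$ grow. Theorem \ref{thm:main}(b) gives $Q+1\ge\frac23\,2^{\theta m/(q-1)}$. The second assertion follows from Theorem \ref{thm:np}.
\end{proof}

For $\beta<1$, Theorem \ref{thm:upper}(a) shows that $t$ queries achieve (\ref{eq:guar}) with $\delta=\beta^t$ and $\varpi=\frac{2(1-\beta^t)}{\kappa(1-\beta)}$. For these values the left side of (\ref{eq:line}) equals $1$. So, for every $t$, decreasing either constant by any fixed amount raises the cost from $t$ queries to exponentially many.

The following table gives the infimum of the $\varpi$ for which (\ref{eq:guar}) can be achieved with every $\delta>0$. The last column comes from Theorems \ref{thm:upper}(b) and \ref{thm:info}.
\begin{center}
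\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c}
& $2^{o(m)}$ queries & unrestricted decoder\\\hline
$0<\beta<1$ & $\frac{2}{\kappa(1-\beta)}$ & between $\frac1{\kappa(1-\beta/2)}$ and $\frac2{\kappa(1-\beta/2)}$\\
$1\le\beta<2$ & $\infty$ & between $\frac1{\kappa(1-\beta/2)}$ and $\frac2{\kappa(1-\beta/2)}$\\
$\beta\ge2$ & $\infty$ & $\infty$
\end{tabular}
\end{center}

In \cite{XWCT} the noise satisfies $\|\bv\|_2\le\epsilon$, and the limiting error bound is $4\sqrt n\epsilon/(\kappa(1-\beta))$ in our normalization. The last assertion of Theorem \ref{thm:main} shows that no algorithm making $2^{o(m)}$ queries can replace the constant $4$ by a constant below $1$. In particular, the factor $1/(1-\beta)$ is necessary in that noise model too. We do not decide the noiseless problem at the boundary values $\beta=1$ and $\beta=2$.

\section{Balancedness on All Supports}\label{sec:uniform}
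The convergence theorem of \cite{XWCT} needs (A1) only for the actual support, but the verification procedure in that paper certifies it for all supports of a given size. In this section, we give two lower bounds under this stronger hypothesis. The first shows that $\beta=1$ is still the point at which the number of queries begins to depend on the dimension.

\begin{theorem}
Let $C>1$, $\beta>1$ and $0<\delta<1$. For infinitely many $m$, there are noiseless $(C,\beta)$-admissible instances with $n=O(m)$ and one bad measurement, in which (A1) holds for every set of size one, and on which achieving $\|\hat\x-\x^*\|_1\le\delta\|\x^*\|_1$ with probability $2/3$ requires $\Omega(m)$ queries.
\end{theorem}

\begin{proof}
Use the construction of Theorem \ref{thm:main} with $k=1$, $\gamma=1-\delta$, and in addition $L\ge10(C+1)$. Part (b) gives $Q+1\ge2q/(3q_0)$, and $q=m+1$.

It remains to bound the individual entries of $J(\x)\w$. In the first group they are at most $\frac{1-\kappa}2\|\w\|_1$ in absolute value. In the second group, by (\ref{eq:G}) and $\lambda\le2$, they are at most
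\[
\lambda\Big(\frac1{2R}+\frac1R+\frac3L\Big)\|\w\|_1\le\frac{10}L\|\w\|_1 .
\]
The third group is zero. By (A2), every entry is therefore at most $\|J(\x)\w\|_1/(C+1)$.
\end{proof}

For supports of linear size we use Kashin's theorem \cite{Ka}: there is an absolute constant $c_0>0$ such that, for every $m$, some $2m\times m$ matrix $U$ with orthonormal columns satisfies $\|U\w\|_1\ge c_0\sqrt m\|\w\|_2$ for all $\w$.

\begin{theorem}\label{thm:uniform}
Let $C>1$, $\beta>\frac{C+1}{C-1}$ and $0<\delta<1$. There are $\rho,c>0$ such that, for infinitely many $m$, there are $(C,\beta)$-admissible instances with $n=O(m)$ and $\e=\bv=0$, in which (A1) holds for every set of size at most $\rho n$, and on which achieving $\|\hat\x-\x^*\|_1\le\delta\|\x^*\|_1$ with probability $2/3$ requires $2^{cm}$ queries.
\end{theorem}

\begin{proof}
Let $\lambda=1/(1-\frac7L)$. Since $\beta\kappa>1$, we can choose $L\ge1/(1-\delta)$ so large that $\lambda(\frac12+\frac7L)+\frac{18}L\le\frac{\beta\kappa}2$. Fix a power of two $q\ge2q_0$, let $k$ grow, and define
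\[
h_u(\x)=\Big(\lambda F_u(\x),\ \tfrac1L\big(U\x-g_1(\x)U\x^u\big)\Big).
\]
By Lemma \ref{lem:F}(a), $\y=h_u(\x^u)$ does not depend on $u$. Near any point that does not expose $u$, the map $h_u$ equals a linear map independent of $u$. The query bound follows as in Theorem \ref{thm:main}(b).

We have $\|U\x^u\|_1\le\sqrt{2m}\,\|\x^u\|_2\le\sqrt2\,k$, and $\|\nabla g_1\|_\infty\le6/k$ by (\ref{eq:gate}). So the matrix $U\x^u(\nabla g_1)^T$ has induced $\ell_1$ norm at most $9$. Lemma \ref{lem:F}(b) and the choice of $L$ now give (A3). The first group alone gives (A2). Using both groups,
\[
\|J(\x)\w\|_1\ge\|\w\|_1+\tfrac1L\big(c_0\sqrt m\|\w\|_2-9\|\w\|_1\big)\ge\tfrac{c_0}L\sqrt m\,\|\w\|_2 .
\]

Next we bound the spectral norm of $J(\x)$ independently of $k$, $u$ and $\x$. The matrix $F_0-V(\x)$ is block diagonal, with blocks of fixed size and bounded entries. By (\ref{eq:gate}), $G(\x)$ has $O(k^2)$ entries, each of size $O(1/k)$. Finally $U$ has spectral norm $1$, and $\|U\x^u\|_2\|\nabla g_1\|_2\le6$. Thus $\|J(\x)\w\|_2\le M_2\|\w\|_2$ for a constant $M_2$.

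Since $n=O(m)$, the ranges of all the Jacobians are almost Euclidean with one constant $\alpha>0$: each vector $\z$ in them satisfies $\|\z\|_1\ge\alpha\sqrt n\|\z\|_2$. For $|K|\le\rho n$ we get
\[
\|\z_K\|_1\le\sqrt{\rho n}\,\|\z\|_2\le\frac{\sqrt\rho}\alpha\|\z\|_1 .
\]
Taking $\rho=\alpha^2/(C+1)^2$ gives (A1) for all these sets.
\end{proof}

With balancedness on all supports of a sufficiently small linear size, the onset of exponential query complexity therefore lies between $\beta=1$ and $\beta=(C+1)/(C-1)$. These bounds meet as $C\to\infty$. The exact value for fixed $C$ remains open.

\begin{thebibliography}{99}
\bibitem{XWCT} W. Xu, M. Wang, J. Cai and A. Tang, ``Sparse error correction from nonlinear measurements with applications in bad data detection for power networks,'' arXiv:1112.6234.
\bibitem{CT} E. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
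\bibitem{CR} E. Cand\`es and P. Randall, ``Highly robust error correction by convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{KV} W. Kotiuga and M. Vidyasagar, ``Bad data rejection properties of weighted least absolute value techniques applied to static state estimation,'' \emph{IEEE Trans. Power App. Syst.}, vol. 101, 1982.
\bibitem{BF} J. Burke and M. Ferris, ``A Gauss--Newton method for convex composite optimization,'' \emph{Math. Program.}, vol. 71, 1995.
\bibitem{DR} J. Duchi and F. Ruan, ``Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval,'' \emph{Inf. Inference}, vol. 8, 2019.
\bibitem{CCD} V. Charisopoulos, Y. Chen, D. Davis, M. D\'iaz, L. Ding and D. Drusvyatskiy, ``Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence,'' \emph{Found. Comput. Math.}, vol. 21, 2021.
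\bibitem{Bl} T. Blumensath, ``Compressed sensing with nonlinear observations and related nonlinear optimization problems,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{CM} J. Chen and A. Maleki, ``Instance optimal sparse recovery from nonlinear observations: a unified framework,'' arXiv:2609.02120.
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{HPV} M. Hirsch, C. Papadimitriou and S. Vavasis, ``Exponential lower bounds for finding Brouwer fixed points,'' \emph{J. Complexity}, vol. 5, 1989.
\bibitem{SZZ} H. Su, L. Zhang and J. Zhao, ``First-order optimization under uniform nondegeneracy: geometry, computation, and information,'' arXiv:2609.06946.
\bibitem{DV} S. Dobzinski and J. Vondr\'ak, ``From query complexity to computational complexity,'' in \emph{Proc. ACM STOC}, 2012.
\bibitem{Na} J. Nash, ``$C^1$ isometric imbeddings,'' \emph{Ann. of Math.}, vol. 60, 1954.
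\bibitem{Do} V. Dol'nikov, ``Jung constant in $\ell_1^n$,'' \emph{Math. Notes}, vol. 42, 1987.
\bibitem{VV} L. Valiant and V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol. 47, 1986.
\bibitem{GS} V. Guruswami and M. Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
\bibitem{Ka} B. Kashin, ``The widths of certain finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 41, 1977.
\end{thebibliography}
\end{document}
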